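# Minimax Rates for the Truncated Margin Risk of Convex Classes of Multi-category Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed risks for margin multi-category classifiers are commonly stated with the truncated hinge loss and proved by uniform convergence. We determine how fast the corresponding risk can be minimized within a convex class whose $\epsilon$-fat-shattering dimension is $O(\epsilon^{-d})$, $d\ge1$. The worst-case dependency on the number $C$ of categories, the sample size $m$ and the margin $\gamma$ is obtained up to logarithms of an effective sample size $n$ and of the range-to-margin ratio. For $d=2$, the rate carries a factor $(\ln C)^{1/4}$, whereas uniform convergence needs at least $(\ln C)^{1/2}$. For large $C$, it saturates at $n^{-1/(d+1)}$. The same method gives, up to absolute constants, the minimax excess risk $\min\{r^{1/4}m^{-1/2},m^{-1/3}\}$ of bounded Lipschitz quasi-convex losses over the Euclidean unit ball of $\mathbb R^r$. In particular, truncating convex Lipschitz losses raises the dimension-free sample complexity from $\Theta(\epsilon^{-2})$ to $\Theta(\epsilon^{-3})$.

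## 1 Introduction

How the risk of a margin multi-category classifier depends on $C$, $m$ and $\gamma$ has mostly been studied through the Rademacher complexity [1, 2, 3]. Musayeva, Lauer and Guermeur [4] assume that each category has a class of scores with fat-shattering dimension $O(\epsilon^{-d})$. For $d=2$, the exponent of kernel machines, they obtain a control term of order $\sqrt{C/m}\,\ln^3(C)\ln^{3/2}(m/C)$. Sharper or related estimates appear in [5, 6, 7]. All of them control the whole class at once. Yet a well-chosen rule can beat uniform convergence, as it does for separable linear problems [8] and for convex losses [9]. Those results do not cover the minimization of the truncated hinge risk, which is not convex.

We find the minimax rate of this problem for convex classes, such as balls of kernel machines, Lipschitz balls and convex hulls. In the example above, it is
$$\min\left\{\sqrt{C/m}\,(\ln C)^{1/4},\ (C/m)^{1/3}\right\}$$
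for fixed $\gamma$, up to a power of $\ln(m/C)$.

Let $\mathcal Y=[\![1,C]\!]$ with $C\ge3$, and let $P$ be an unknown probability measure on $\mathcal Z=\mathcal X\times\mathcal Y$. We write $Ph$ for $\int h\,dP$. The usual measurability conditions on suprema and selections are assumed.

**Definition 1 (Margin risk).** *Let $\mathcal G$ be a class of functions from $\mathcal X$ into $[-M,M]^C$, $M\ge1$, and let $\gamma\in(0,1]$. For $g\in\mathcal G$, set*
$$f_g(x,y)=\tfrac12\Big(g_y(x)-\max_{l\ne y}g_l(x)\Big),\qquad \ell_g=1-\max\big(0,\min(1,f_g/\gamma)\big),\qquad L_\gamma(g)=P\ell_g .$$

The margin risk $L_\gamma(g)$ bounds the probability of error of $g$. The functions $\gamma(1-\ell_g)$ form the class $\mathcal F_{\mathcal G,\gamma}$ of [4]. A *rule* maps an i.i.d. $m$-sample, possibly at random, to some $\hat g\in\mathcal G$. Its *excess risk* is $\mathbb E L_\gamma(\hat g)-\inf_{\mathcal G}L_\gamma$.

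The fat-shattering dimension $\epsilon\text{-dim}(\mathcal F)$ of a real-valued class is the largest $N$ for which there are points $t_i$ and levels $b_i$, $i\le N$, such that every $s\in\{-1,1\}^N$ admits $f\in\mathcal F$ with $s_i(f(t_i)-b_i)\ge\epsilon$ for all $i$. We apply it to the scalar class $\mathcal G^\flat=\{(x,k)\mapsto g_k(x):g\in\mathcal G\}$.

**Hypothesis 1.** *The class $\mathcal G$ is convex, and there are $d\ge1$ and $D\ge1$ such that $\epsilon\text{-dim}(\mathcal G^\flat)\le D\epsilon^{-d}$ for all $\epsilon>0$.*

In the model of [3, 4], $\mathcal G=\prod_k\mathcal G_k$ and $\epsilon\text{-dim}(\mathcal G_k)\le K\epsilon^{-d}$. Splitting a shattered set by category shows that the dimension bound holds with $D=CK$. When the categories share parameters, $D$ need not grow with $C$. Our rate is
$$n=\frac{m\gamma^d}{D},\qquad \Lambda=\min\left\{\ln C,\ n^{\frac d{d+1}}\right\},\qquad \rho=\begin{cases}\left(\Lambda^{1-1/d}/n\right)^{1/2},&1\le d\le2,\\[2pt] \left(\Lambda^{1/d}/n\right)^{1/d},&d\ge2.\end{cases}\tag{1}$$
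In both cases, $\rho=n^{-1/(d+1)}$ as soon as $\ln C\ge n^{d/(d+1)}$.

The derivation has three steps. First, convexity lets us approximate losses *from one side* with lists whose cardinality involves no $\ln C$. Second, a one-sided approximation of a risk minimizer is also an $L_1$ approximation. Third, chaining along the lists combines this $L_1$ information with $L_\infty$ covering numbers.

Several tools come from earlier work. Enumerating hints on a subsample follows [10]. The leave-one-out analysis of an average over subsamples is inspired by [11]. The symmetrization with an offset is in the spirit of [12]. The lower bounds adapt constructions that defeat uniform convergence [13, 14], and use the truncation to make them defeat every rule.

## 2 One-sided Sauer-Shelah lemma

In this section and in the proof of Theorem 1, Hypothesis 1 holds, $n\ge1$, and the scores are divided by $\gamma$. Thus the margin is $1$, the scores are bounded by $A=M/\gamma$, and the dimensions are at most $V\epsilon^{-d}$, where $V=D\gamma^{-d}=m/n\ge1$. The letter $\kappa$ denotes constants that depend only on $d$. We write $a\lesssim b$ for $a\le\kappa\ln^\kappa(enA)\,b$.

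**Lemma 1.** *Fix $N\le sV$ points of $\mathcal X\times\mathcal Y$, with $s\ge1$, and put $\omega=\ln(esA)$. For every $t>0$, $\mathcal G$ has a partition into at most*
$$\exp\left(\kappa Vt^{-d}\omega(2+\ln\omega)^d\right)$$
*cells, within each of which the score at each of these points varies by at most $t$.*

*Proof.* We use Theorem 4.4 of Rudelson and Vershynin [15]. Let $\mathcal F$ map $N$ points into $[-1,1]$, and let $\delta\in(0,1/2)$ and $\theta\in(0,1/2]$. The logarithm of its $L_\infty$ covering number at scale $\delta$ is at most an absolute constant times
$$v\ln\big(N/(v\delta)\big)\ln^\theta(2N/v),\qquad v=(c\theta\delta)\text{-dim}(\mathcal F),$$
where $c>0$ is absolute and the expression is $0$ if $v=0$.

If $t\ge2A$, one cell suffices. Otherwise, take $\mathcal F=\mathcal G^\flat/A$, $\delta=t/(8A)$ and $\theta=1/(2+\ln\omega)$. Then $v\le\bar v:=V(c\theta t/8)^{-d}$ and $N/(\bar v\delta)\le\kappa sA^d$. Both logarithms are therefore at most $\kappa\omega(1+\ln(\bar v/v))$. Since $\omega^\theta\le e$ and $(1+\ln x)^2\le2x$ for $x\ge1$, the bound is at most $\kappa\bar v\omega$. $\square$

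**Definition 2 (Dominating list).** *Let $(\ell_w)_{w\in W}$ be losses with values in $[0,1]$. A random finite set $\mathcal L\subseteq W$ is $\alpha$-dominating if*
$$\forall u\in W,\qquad \mathbb E\min_{w\in\mathcal L}P(\ell_w-\ell_u)_+\le\alpha .$$

**Lemma 2.** *Let $\epsilon\in[n^{-1/d},1]$. From $k=\lceil V\epsilon^{-d}\rceil$ examples, one can build a list $\mathcal L\subseteq\mathcal G$ with $\ln|\mathcal L|\lesssim V\epsilon^{-d}$ that is $\alpha$-dominating for every $P$, with $\alpha\lesssim\epsilon$.*

*Proof.* Let $\Theta$ be the set of multiples of $\epsilon$ in $[0,1]$. An example $z$ with a hint $\theta\in\Theta$ imposes the constraint $f_g(z)\ge\theta$ if $\theta>0$, and no constraint otherwise. For every sequence $S$ of hinted examples, fix $a(S)\in\mathcal G$ satisfying its constraints whenever this is possible. For $S$ of length $k$, put
$$\bar a(S)=2^{-k}\sum_{T\subseteq[\![1,k]\!]}a(S_T),$$
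where $S_T$ is the subsequence indexed by $T$. By convexity, $\bar a(S)\in\mathcal G$. The list consists of the functions $\bar a(S)$ obtained from all choices of hints on the sample. Its cardinality is at most $(1+1/\epsilon)^k$.

Fix $u\in\mathcal G$, and let $\theta(z)$ be $1-\ell_u(z)$ rounded down to $\Theta$. Then $u$ satisfies all the constraints, and for every $w$,
$$(\ell_w-\ell_u)_+\le\epsilon+\mathbf 1_{\{\theta>0\}}(\theta-f_w)_+ .\tag{2}$$
By exchangeability, it suffices to bound the leave-one-out average of the last term on a fixed sequence $S$ of $k+1$ examples carrying these hints.

Let $T$ be a uniform random subset of $[\![1,k+1]\!]$. The function built without example $i$ is $w^i=\mathbb E[a(S_T)\mid i\notin T]$. Let $l_i\ne y_i$ be its highest-scoring competing category at $x_i$, and define
$$h_i(g)=\mathbf 1_{\{\theta_i>0\}}\Big(\theta_i-\tfrac12\big(g_{y_i}(x_i)-g_{l_i}(x_i)\big)\Big)_+\in[0,2A].$$
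The $i$th leave-one-out term is $h_i(w^i)$. The function $h_i$ is convex, does not depend on $T$, and vanishes at $a(S_T)$ when $i\in T$. Jensen's inequality gives
$$h_i(w^i)\le2\,\mathbb E\,h_i(a(S_T)).\tag{3}$$

The functions $h_i$ involve only the $2(k+1)\le6nV$ points $(x_i,y_i)$ and $(x_i,l_i)$. This is where the dependency on $C$ disappears. Lemma 1 yields $N_t$ cells, with $\ln N_t\lesssim Vt^{-d}$, within which every $h_i$ varies by at most $t$.

For a cell $Q$, let $I_Q$ be the set of indices $i$ such that $h_i>t$ somewhere on $Q$. These $h_i$ are positive throughout $Q$. Hence $a(S_T)\in Q$ implies $I_Q\cap T=\emptyset$, an event of probability $2^{-|I_Q|}$. The count $\nu_t=|\{i:h_i(a(S_T))>t\}|$ thus satisfies $\mathbb P(\nu_t\ge j)\le N_t2^{-j}$, so $\mathbb E\nu_t\le\log_2N_t+2$. If $N_t=1$, taking $T=[\![1,k+1]\!]$ shows that $I_Q=\emptyset$. In all cases, $\mathbb E\nu_t\le3\log_2N_t$. Therefore
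$$\sum_i\mathbb E\,h_i(a(S_T))\le(k+1)\epsilon+\int_\epsilon^{2A}\mathbb E\nu_t\,dt\lesssim(k+1)\epsilon+V\epsilon^{1-d}\ln\frac{2A}\epsilon\lesssim(k+1)\epsilon .$$
Together with (2) and (3), this proves the claim. $\square$

The next lemma turns dominating lists into a rule. It holds for arbitrary losses with values in $[0,1]$.

**Lemma 3.** *Let $b\ge1$. For $j\in[\![0,J]\!]$, let $\mathcal L_j\subseteq W$ be $b2^{-j}$-dominating, with $\ln|\mathcal L_j|\le h_j$, where $(h_j)$ is nondecreasing and $|\mathcal L_0|=1$. Suppose that, given any $m'$ examples, $W$ has nested partitions such that the $i$th has at most $e^{H_i}$ cells, within which the loss on each example varies by at most $2^{-i}$. The value $H_i=\infty$ is allowed. Then, for any $\eta_1,\dots,\eta_J\in(0,1]$, a rule using the lists and an independent $m'$-sample has excess risk at most*
$$b2^{-J}+\sum_{j=1}^J\left(6b\,\eta_j2^{-j}+\frac{36}{\eta_jm'}\sum_{i\ge1}2^{-i}\min(h_j,H_i)\right).\tag{4}$$

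*Proof.* Let $P'$ be the empirical measure of the $m'$-sample. Minimize
$$P'\ell_{w_J}+\sum_{j=1}^J\eta_jP'|\ell_{w_j}-\ell_{w_{j-1}}|$$
over $(w_j)\in\prod_j\mathcal L_j$, and return the last element $\hat w_J$ of the minimizer.

Condition on the lists and set
$$\Omega_j=\mathbb E\max_\phi\big[(P-P')\phi-\eta_jP'|\phi|\big],$$
where $\phi=\ell_w-\ell_{w'}$ and $(w,w')\in\mathcal L_j\times\mathcal L_{j-1}$. Telescoping $(P-P')\ell_{\hat w_J}$ and using minimality, we get for every fixed chain $(w_j)$
$$\mathbb E P\ell_{\hat w_J}\le P\ell_{w_J}+\sum_j\eta_jP|\ell_{w_j}-\ell_{w_{j-1}}|+\sum_j\Omega_j .$$
Let $u$ have risk within $\zeta$ of the infimum. Every $w\in W$ satisfies
$$P|\ell_w-\ell_u|=2P(\ell_w-\ell_u)_+-P(\ell_w-\ell_u)\le2P(\ell_w-\ell_u)_++\zeta .$$
Choose $w_j\in\mathcal L_j$ minimizing $P(\ell_{w_j}-\ell_u)_+$, average over the lists, and let $\zeta\to0$. This gives the terms of (4) that contain $b$.

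To bound $\Omega_j$, write $\eta=\eta_j$ and $\psi=\phi+\frac\eta2|\phi|$. The bracket defining $\Omega_j$ equals $(P-P')\psi-\frac\eta2(P+P')|\phi|$, and $|\psi|\le\frac32|\phi|$. Symmetrization with a ghost sample gives
$$\Omega_j\le\frac2{m'}\,\mathbb E\max_a\sum_{l=1}^{m'}\Big(\sigma_la_l-\frac\eta3|a_l|\Big),\tag{5}$$
where the $\sigma_l$ are independent uniform signs and $a$ ranges over the vectors of sample values of the functions $\psi$.

Fix the sample, and partition the pairs $(w,w')$ by the product of the $i$th partition with itself. Consider the smallest interval containing the $l$th coordinates of all vectors from the cell of $a$. Its length is at most $3\cdot2^{-i}$. Let $a^{(i)}_l$ be its point closest to zero, and put $a^{(0)}=0$. As the intervals are nested, $a_l^{(i)}$ moves monotonically from $0$ to $a_l$. The increments $\Delta^{(i)}=a^{(i)}-a^{(i-1)}$ therefore satisfy
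$$\sum_i\Delta_l^{(i)}=a_l,\qquad\sum_i|\Delta^{(i)}_l|=|a_l|,\qquad|\Delta_l^{(i)}|\le6\cdot2^{-i}.$$
Moreover, $\Delta^{(i)}$ takes at most $e^{2\min(h_j,H_i)}$ values. For $\mu=\eta2^i/9$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb E\exp\Big(\mu\sum_l\big(\sigma_l\Delta^{(i)}_l-\tfrac\eta3|\Delta^{(i)}_l|\big)\Big)\le1 .$$
So the expected maximum of the inner sum over the values of $\Delta^{(i)}$ is at most $2\min(h_j,H_i)/\mu$. Summing over $i$ in (5) completes the proof. $\square$

## 3 Optimal dependency on the number of categories

**Theorem 1.** *Under Hypothesis 1, let $n$ and $\rho$ be as in (1), with $n\ge1$. There is a rule with values in $\mathcal G$ such that, for every $P$,*
$$\mathbb E L_\gamma(\hat g)\le\inf_{g\in\mathcal G}L_\gamma(g)+\kappa\,\rho\,\ln^\kappa\!\left(\frac{enM}\gamma\right),$$
*where $\kappa$ depends only on $d$.*

*Proof.* We may assume $\rho\le1/8$. Put $\epsilon_j=2^{-j}$, and let $J$ be the largest integer with $\epsilon_J\ge4\rho$. Since $\rho\ge n^{-1/d}$, we have $J\lesssim1$ and $\lceil V\epsilon_J^{-d}\rceil\le m/2$. Build $\mathcal L_1,\dots,\mathcal L_J$ by Lemma 2 from the first half of the sample, and take any singleton for $\mathcal L_0$. Apply Lemma 3 to the second half, with
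$$b\lesssim1,\qquad h_j\lesssim V\epsilon_j^{-d},\qquad\eta_j=\rho/\epsilon_j .$$
The terms of (4) that contain $b$ add up to $\lesssim\rho$. Denote by $E_j$ the remaining term at level $j$. It suffices to show that $E_j\lesssim\rho$.

If $\ln C\ge n^{d/(d+1)}$, take $H_i=\infty$. Then
$$E_j\lesssim\frac{\epsilon_j^{1-d}}{n\rho}\le\frac{\rho^{-d}}n=\rho .$$

Otherwise, $\Lambda=\ln C\le n$. Apply Lemma 1 to the at most $mC$ pairs formed by a sample description and a category. Here $\omega=\ln(enCA)\lesssim\Lambda$ and $\ln\omega\lesssim1$. The loss is $1$-Lipschitz in the scores for the supremum norm. Taking common refinements thus gives nested partitions with $H_i\lesssim V\Lambda2^{id}$. For $\epsilon=\epsilon_j$,
$$\sum_{i\ge1}2^{-i}\min\big(\epsilon^{-d},\Lambda2^{id}\big)\lesssim\epsilon^{-d}\min\big(1,\epsilon\Lambda^{1/d}\big).$$
This is immediate if $t=\epsilon\Lambda^{1/d}\ge1$. If $t<1$, the terms with $2^{-i}\le t$ add up to at most $2t\epsilon^{-d}$. There are at most $J$ other terms, each bounded by $\Lambda t^{1-d}=t\epsilon^{-d}$. Consequently,
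$$E_j\lesssim\frac1{n\rho}\min\left(\epsilon_j^{1-d},\ \epsilon_j^{2-d}\Lambda^{1/d}\right).$$
For $d\le2$, the minimum is at most the geometric mean with weights $2-d$ and $d-1$, which is $\Lambda^{1-1/d}=n\rho^2$. For $d\ge2$, it is at most $\rho^{2-d}\Lambda^{1/d}=n\rho^2$. $\square$

The lower bounds use two standard facts.

**Lemma 4.** *(a) For every integer $r\ge1$, there is $\mathcal V\subseteq\{-1,1\}^r$ with $|\mathcal V|\ge e^{r/8}$ and $\langle v,v'\rangle\le r/2$ for all distinct $v,v'\in\mathcal V$.*

*(b) If $N\ge2$ laws have pairwise Kullback-Leibler divergences at most $(\ln N)/16$, then every test of their index errs with average probability at least $1/4$.*

*Proof.* For (a), take a maximal such set. By Hoeffding's inequality, each element excludes at most a fraction $e^{-r/8}$ of the cube. For (b), use Fano's inequality if $N\ge4$. If $N\le3$, Pinsker's inequality bounds the total variation distances by $1/4$, so the success probability is at most $1/N+1/4$. $\square$

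**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d,K\ge1$, $C\ge3$, $\gamma\in(0,1]$, $D=CK$, and let $m$ be such that $n\ge1$. There are a finite set $\mathcal X$ and convex classes $\mathcal G_k\subseteq[-1,1]^{\mathcal X}$, with $\epsilon\text{-dim}(\mathcal G_k)\le K\epsilon^{-d}$ for all $\epsilon>0$, such that every rule with values in $\prod_k\mathcal G_k$ has excess risk at least $c\rho$ for some $P$.*

*Proof.* Let $r=\lfloor\Lambda\rfloor$ and take $\mathcal V$ from Lemma 4, so that $2\le|\mathcal V|\le2^r\le C$. With $\theta\ge1$ to be chosen, set
$$C'=C-1,\quad \alpha=r^{-1/d},\quad B=\lceil\theta K\gamma^{-d}\rceil,\quad t=\Big(\frac K{3B}\Big)^{1/d}\le\gamma,\quad q=\frac\alpha{8C'} .$$

*The classes.* There are $B$ blocks. Block $b$ contains points of the first kind $(b,k,j,s)$, with $k\le C'$, $j\le r$ and $s=\pm1$. It also contains points of the second kind $(b,\xi)$, with $\xi\in(\mathcal V\cup\{*\})^{C'}$. For $k\le C'$, a member of $\mathcal G_k$ is given by probability vectors $\lambda_{b,k}$ on $\mathcal V$, one per block:
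$$g_k(b,k',j,s)=\mathbf 1_{\{k'=k\}}\,t\alpha s\sum_v\lambda_{b,k}(v)v_j,\qquad g_k(b,\xi)=t\lambda_{b,k}(\xi_k),$$
where $\lambda_{b,k}(*)=0$. The class $\mathcal G_C$ has one function, equal to $0$ on the first kind and to $t$ on the second. These classes are convex.

No point is $\epsilon$-shattered if $\epsilon>t$. Let $\epsilon\le t$, and consider the part of a set $\epsilon$-shattered by $\mathcal G_k$ that lies in one block. It has at most $2r$ points of the first kind, and none if $\epsilon>t\alpha$. Its points of the second kind have distinct values of $\xi_k$, and some function is at least $2\epsilon$ on all of them. There are thus at most $t/(2\epsilon)$ of these. Hence $\epsilon\text{-dim}(\mathcal G_k)\le3B(t/\epsilon)^d=K\epsilon^{-d}$.

*The distributions.* They are indexed by $(v^*_{b,k})\in\mathcal V^{B\times C'}$ and involve a parameter $\beta\in(0,1/2]$. Draw the block and the kind uniformly. A point of the first kind is uniform and has category $k$. A point of the second kind has category $C$ and independent coordinates, with
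$$\mathbb P(\xi_k=v)=q\big(1-\beta\mathbf 1_{\{v=v^*_{b,k}\}}\big),\qquad v\in\mathcal V,$$
and the remaining mass on $*$. Then $1-L_\gamma(g)$ is $t/(4\gamma)$ times the average over $b$ of
$$\frac\alpha{2C'}\sum_k\frac1r\sum_j\Big|\sum_v\lambda_{b,k}(v)v_j\Big|\;+\;1-\mathbb E\max_k\lambda_{b,k}(\xi_k).\tag{6}$$
The absolute values come from the truncation of the loss.

*Mixing does not help.* Put $\iota_k=1-\sum_v\lambda_{b,k}(v)^2$. The Cauchy-Schwarz inequality and the separation of $\mathcal V$ give
$$\frac1r\sum_j\Big|\sum_v\lambda_{b,k}(v)v_j\Big|\le\sqrt{1-\iota_k/2}\le1-\iota_k/4 .$$
Replace each $\lambda_{b,k}$, independently, by a point mass drawn from it. The first term of (6) increases by at least $q\sum_k\iota_k$. For fixed $\xi$, with $p_k=\lambda_{b,k}(\xi_k)$, the expected maximum increases by
$$1-\prod_k(1-p_k)-\max_kp_k\le\sum_kp_k(1-p_k).$$
Indeed, if $p_1$ is the largest, the left-hand side is at most $(1-p_1)\sum_{k>1}p_k$. The mean of the right-hand side over $\xi$ is at most $q\sum_k\iota_k$. So this rounding does not increase the expected risk, and we may assume that the rule returns point masses at words $\hat v_{b,k}$.

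*Testing.* For point masses, (6) equals
$$\frac\alpha2+\prod_k\big(1-q+q\beta\mathbf 1_{\{\hat v_{b,k}=v^*_{b,k}\}}\big).$$
Each wrong word lowers this by at least $q\beta(1-q)^{C'}\ge q\beta/2$. Two sample laws that differ only in $v^*_{b,k}$ have divergence
$$\frac m{2B}\,q\beta\ln\frac1{1-\beta}\le\frac{mq\beta^2}B .$$
For $\beta=\frac16\min\{1,rCB/(\alpha m)\}^{1/2}$, this is at most $r/128$. Give $v^*$ the uniform prior and apply Lemma 4(b) to each word, conditionally on the others. The average excess risk is at least
$$\frac{t\alpha\beta}{256\gamma}\ge c'\,\theta^{-1/d}\alpha\min\Big\{1,\frac{\theta r}{\alpha n}\Big\}^{1/2},\tag{7}$$
with $c'>0$ absolute. Note that $r/\alpha=r^{1+1/d}\le n$ and $r\ge\Lambda/2$. It remains to take $\theta=1$ if $d\le2$, and $\theta=\alpha n/r$ otherwise. $\square$

Theorems 1 and 2 match up to a power of $\ln(enM/\gamma)$. In the product model, $n$ is proportional to $m/C$, so this factor stays bounded when $C$ grows at fixed $n$. For convex classes with $d=2$, the factor $\ln^3(C)$ of [4] becomes $\ln^{1/4}(C)$, and that exponent cannot be lowered.

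No bound on the Rademacher complexity $R_m(\mathcal F_{\mathcal G,\gamma})$ can give Theorem 1. To see this, modify the construction: set the scores on the first kind to zero, and take $\alpha=1$ and $r=\lfloor\min(\ln C,n)\rfloor$. Hypothesis 1 still holds, and (7) applies to every rule that returns point masses. Empirical risk minimization over the point masses is such a rule, and its excess risk is at most $2R_m(\mathcal F_{\mathcal G,\gamma})/\gamma$. Thus, for an absolute $c''>0$,
$$\frac1\gamma R_m(\mathcal F_{\mathcal G,\gamma})\ge c''\min\Big\{1,\frac{\ln C}n\Big\}^{1/\max(2,d)} .$$
For $\ln C\ge n$, this is a constant, whereas $\rho=n^{-1/(d+1)}$.

## 4 Exact rate for quasi-convex losses

In Euclidean geometry, the method loses no logarithm and covers many more losses. Let $W$ be the unit ball of a Hilbert space of dimension $r\in\mathbb N^*\cup\{\infty\}$, and let $\Pi$ be the projection onto $W$. Suppose that, for each $z$, the map $w\mapsto\ell_w(z)\in[0,1]$ is $1$-Lipschitz and quasi-convex (it has convex sublevel sets) on the whole space. Nothing is assumed about the shape of the risk $P\ell_w$. In this section, $\kappa$ is absolute.

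**Lemma 5.** *For $j\ge1$, let $h_j=4^j$ if $4^j\le r$, and $h_j=r\ln^2(e2^j/\sqrt r)$ otherwise. From at most $2^{j+1}h_j$ examples, one can build a $(10\cdot2^{-j})$-dominating list $\mathcal L\subseteq W$ with $\ln|\mathcal L|\le\kappa h_j$.*

*Proof.* Put $\epsilon=2^{-j}$. The set $\{v:\ell_v(z)<\ell_w(z)\}$ is open and convex. Around each of its points $u$, it contains the open ball of radius $\ell_w(z)-\ell_u(z)$. Separating it from $w$ gives a unit vector $a(w,z)$, arbitrary if the set is empty, such that
$$\ell_w(z)>\ell_u(z)\ \Longrightarrow\ \langle a(w,z),w-u\rangle\ge\ell_w(z)-\ell_u(z).\tag{8}$$

*Case $4^j\le r$.* We use normalized gradient descent on $k=4^j$ examples. For each $\chi\in\{0,1\}^k$, start at $w_1=0$ and set $w_{i+1}=\Pi(w_i-\epsilon\chi_ia(w_i,z_i))$. The list of all $w_i$, $i\le k$, over all $\chi$, has at most $2^k$ elements. Given $u\in W$, consider the run in which $\chi_i=1$ exactly when $\ell_{w_i}(z_i)>\ell_u(z_i)$. By (8),
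$$\|w_{i+1}-u\|^2\le\|w_i-u\|^2-2\epsilon\big(\ell_{w_i}(z_i)-\ell_u(z_i)\big)_++\epsilon^2 .$$
Summing shows that the average of the positive parts is at most $\epsilon$. In this run $w_i$ is independent of $z_i$, so the list is $\epsilon$-dominating.

*Case $4^j>r$.* We use a tilted version of the center of gravity method. Put $s=1/(\epsilon\sqrt r)>1$. Maintain a finite measure, initially $\Gamma=\mathcal N(0,I/r)$, and let $w$ be its current barycenter. An *update* in a unit direction $a$ multiplies the density at $v$ by
$$\mathbf 1_{\{\langle a,w-v\rangle\ge0\}}\exp\Big(\tfrac{\sqrt r}3\langle a,w-v\rangle\Big).$$
The density with respect to $\Gamma$ remains log-concave. Two classical facts apply to the normalized measure. By Grünbaum's inequality (see [16]), a half-space whose boundary contains the barycenter has mass at most $1-1/e$. By the Brascamp-Lieb inequality [17], $\langle a,\cdot\rangle$ has variance at most $1/r$ under this measure and under all its exponential tilts, so $\mathbb E e^{\lambda\langle a,w-v\rangle}\le e^{\lambda^2/(2r)}$. By the Cauchy-Schwarz inequality, an update therefore multiplies the total mass by at most $(1-1/e)^{1/2}e^{1/9}\le e^{-1/10}$.

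Fix $u\in W$. Suppose that $U\ge1$ updates have been made, in directions $a_l$ at barycenters $w^l$, with $\mu_l=\langle a_l,w^l-u\rangle\ge\epsilon$. Let
$$Q=\{\xi:|\langle a_l,\xi\rangle|\le\epsilon\text{ for all }l\le U\}.$$
No point of $u+Q$ has been cut off. Since $Q$ is symmetric, the integral over $Q$ of the exponential of a linear form is at least $\Gamma(Q)$. Hence
$$e^{-U/10}\ge\exp\Big(\tfrac{\sqrt r}3\sum_l\mu_l-\tfrac r2\Big)\,\Gamma(Q).$$
By Šidák's inequality [18], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With $\tau=s\sqrt{1+U/r}$, scaling and Chebyshev's inequality give
$$\Gamma(Q)\ge\tau^{-r}\Gamma(\tau Q)\ge\tau^{-r}\Big(1-\frac r{r+U}\Big)^U\ge(e\tau)^{-r}.$$
Using $\frac12\ln(1+x)\le1+x/20$, we obtain $U/20+\frac{\sqrt r}3\sum_l\mu_l\le r(\frac52+\ln s)$. Thus
$$U\le U_0:=50r\ln(es),\qquad\sum_l\mu_l\le8\sqrt r\ln(es).\tag{9}$$

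Now process $k=\lceil rs\ln(es)\rceil\le2^{j+1}h_j$ examples. In round $i$, first update in direction $w/\|w\|$ as long as $\|w\|>1+\epsilon$, and record $w_i=\Pi w$. Then update in direction $a(w,z_i)$ if $\ell_w(z_i)>\ell_u(z_i)+\epsilon$. Every update has $\mu_l\ge\epsilon$, so (9) applies. With (8), it gives
$$\sum_{i\le k}\big(\ell_{w_i}(z_i)-\ell_u(z_i)\big)_+\le2k\epsilon+8\sqrt r\ln(es)\le10k\epsilon .$$
Again $w_i$ is independent of $z_i$.

Given the sample, the run is determined by the set of rounds in which the second kind of update occurs. Enumerate all such sets of size at most $U_0$, stop any run that exceeds $U_0$ updates, and list the recorded points. This list does not depend on $u$ and is $10\epsilon$-dominating. Its cardinality is at most
$$k\sum_{i\le U_0}\binom ki\le k\,s^{U_0}(1+1/s)^k\le\exp\big(\kappa r\ln^2(es)\big).\qquad\square$$

**Theorem 3.** *Let $m\ge1$ and $\rho^*=\min\{r^{1/4}m^{-1/2},m^{-1/3}\}$. For every family of $[0,1]$-valued losses that are $1$-Lipschitz and quasi-convex on the Hilbert space, some rule with values in $W$ has excess risk over $W$ at most $\kappa\rho^*$ for all $P$. Conversely, there are losses $\min(1,F_z(w))$, with $F_z$ nonnegative, convex and $1$-Lipschitz, for which every such rule has excess risk at least $\rho^*/\kappa$ for some $P$.*

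*Proof.* *Upper bound.* Let $J$ be the largest $j\ge1$ with $2^jh_j\le m/4$, or $0$ if there is none. Build the lists of Lemma 5 from half of the sample. Apply Lemma 3 to the other half, with $H_i=\infty$ and $\eta_j=\sqrt{2^jh_j/m}$. The maximality of $J$ gives $2^{-J-1}\le2\sqrt{2^{-J-1}h_{J+1}/m}$. The excess risk is thus at most
$$\frac\kappa{\sqrt m}\sum_{j=1}^{J+1}\sqrt{2^{-j}h_j}.$$
For finite $r$, splitting the full series at $2^j=\sqrt r$ bounds it by $\kappa r^{1/4}$. If $r\ge m^{2/3}$, then $8^J\le m$. Since $h_j\le4^j$ for all $j$, the sum is then at most $\kappa m^{1/6}$.

*Lower bound.* By ignoring coordinates, we may assume $r\le m^{2/3}$. Rescale the cube and the set $\mathcal V$ of Lemma 4 by $r^{-1/2}$, so that their points are unit vectors. Let $\mathcal S$ be the set of vertices $s$ of the cube with $\langle s,v\rangle\le7/8$ for all $v\in\mathcal V$. Put
$$q=\frac1{64\sqrt r},\qquad\beta=\frac12\sqrt{\frac{r^{3/2}}m},$$
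and fix $v^*\in\mathcal V$. The loss is $1-\max(0,\min(1,f(w)))$, where the concave function $f$ is of one of three equally likely types:

1. $f(w)=\pm w_j$, with uniform coordinate and sign.
2. $f(w)=\min\big(\frac18,\ \min_{s\in\mathcal S}(1-\langle s,w\rangle)\big)$.
3. $f(w)=\min\big(\frac14,\ \min_{v\in\mathcal A}(\frac34-\langle v,w\rangle)\big)$, where $\mathcal A$ contains each $v\in\mathcal V$ independently with probability $q(1-\beta\mathbf 1_{\{v=v^*\}})$.

These losses have the stated form. Call one minus the loss the reward. At $v\in\mathcal V$, the mean rewards of the three types are
$$\frac1{2\sqrt r},\qquad\frac18,\qquad\frac14\big(1-q+q\beta\mathbf 1_{\{v=v^*\}}\big).$$

We claim that a rule may be assumed to return a point of $\mathcal V$. Let $w\in W$, and let $s$ be a vertex of the cube with the signs of $w$. The first mean reward of $w$ is $\langle s,w\rangle/(2\sqrt r)$. If $\langle v,w\rangle\ge3/4$ for some $v\in\mathcal V$, then $v$ is at least as good as $w$ on each type.

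Suppose there is no such $v$. If $\langle s,w\rangle\le127/128$, then $w$ loses at least $1/(256\sqrt r)=q/4$ on the first type. Otherwise $\|s-w\|<1/8$, so $s\in\mathcal S$, and $w$ loses at least $15/128\ge q/4$ on the second type. On the third type, $w$ gains at most $q/4$ over any point of $\mathcal V$. So every point of $\mathcal V$ is at least as good as $w$. The replacement never depends on $v^*$, which proves the claim.

A wrong point of $\mathcal V$ has excess risk $q\beta/12$. The sample laws for two values of $v^*$ have divergence
$$\frac m3\,q\beta\left[\ln\frac1{1-\beta}+\ln\Big(1+\frac{q\beta}{1-q}\Big)\right]\le mq\beta^2=\frac r{256}.$$
By Lemma 4(b), the excess risk is at least $q\beta/48=r^{1/4}m^{-1/2}/6144$ for some $v^*$. $\square$

The sample complexity at accuracy $\epsilon$ is therefore of order $\min\{\sqrt r/\epsilon^2,1/\epsilon^3\}$. Without truncation, it is of order $1/\epsilon^2$ in every dimension [9].

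The construction also applies to linear structured prediction with fixed offsets,
$$g_k(x)=\langle w,\Psi(x,k)\rangle+\psi_0(x,k),\qquad\|w\|\le1,\quad\|\Psi\|\le2,\quad|\psi_0|\le2 .$$
Each $f$ above is a minimum of at most $2^r+1$ affine functions. It is the margin obtained by giving the true category the score $0$ and the other categories $-2$ times these functions, which is possible when $C\ge2^r+2$. Such classes satisfy Hypothesis 1 with $d=2$ and $D=4$. For $C\ge4$, their worst-case minimax rate at $\gamma=1$ is thus $\min\{(\ln C)^{1/4}m^{-1/2},m^{-1/3}\}$, up to a power of $\ln m$.

## 5 Conclusion and future work

For convex classes with fat-shattering exponent $d\ge1$, formula (1) gives the worst-case minimax rate of margin risk minimization, up to a power of $\ln(enM/\gamma)$. Uniform convergence cannot reach this rate. Before saturation, the exponent of $\ln C$ is $\frac12-\frac1{2d}$ for $d\le2$ and $1/d^2$ for $d\ge2$. It vanishes at $d=1$ and peaks at $d=2$. For Lipschitz quasi-convex losses on a Euclidean ball, the rate is exact up to absolute constants.

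Three questions remain. The power of the logarithm in Theorem 1 has not been optimized. Our rules enumerate exponentially large lists, so their guarantees are statistical rather than computational. Finally, Theorem 1 bounds the probability of error as well, but the lower bounds concern only the truncated risk of rules with values in the class.
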